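\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Corrections of all orders in the noise power to the per-sample capacity of the nondispersive nonlinear optical fiber channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the per-sample channel governed by the nonlinear Schr\"odinger equation with zero dispersion and additive Gaussian noise. Let $\eps=\gamma QL^2$ be the nonlinear phase corresponding to the noise power. For every $N$ we prove a formula for the capacity with error $O(\eps^{N+1})$, uniformly over all signal-to-noise ratios $\mathrm{SNR}\ge1$. For small $\eps$ and $\mathrm{SNR}\le\eps^{-\theta}$, $\theta<2$, we calculate the next-to-next-to-leading order explicitly. We show that, as $\eps\to0$, the known next-to-leading correction ceases to be the dominant one at $\eps^2\,\mathrm{SNR}=12\pi^2/\log^3(1/\eps)$. For small $\eps$ we also find the coefficient of the $\mathrm{SNR}^{-1/2}$ correction to the high-power law, up to $O(\eps)$.
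\end{abstract}
\maketitle

\section{Introduction}

The capacity of a linear channel with Gaussian noise equals $\log(1+\mathrm{SNR})$ \cite{Shannon}. In an optical fiber the Kerr nonlinearity couples the signal to the noise, and no such formula is available. The simplest model containing this coupling is the nondispersive per-sample channel \cite{Mecozzi,TDYT,YK}
\begin{equation}\label{model}
\partial_z\psi-i\gamma|\psi|^2\psi=\eta(z),\qquad \psi(0)=X,\qquad Y=\psi(L).
\end{equation}
Here $\gamma>0$, and $\eta$ is circular white Gaussian noise of power $Q$ per unit length. The capacity in nats is
\[
C=\sup\big(H[Y]-H[Y|X]\big),
\]
where the supremum is over inputs with $\E|X|^2\le P$. We use units in which $L=QL=1$, and put
\[
S=\mathrm{SNR}=\frac{P}{QL},\qquad \eps=\gamma QL^2,\qquad \kappa=\eps^2S=\gamma^2L^3QP,\qquad \ell=\log\frac1\eps .
\]
For the fiber parameters of Ref.~\cite{PRT}, $\eps\approx2\times10^{-4}$.

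At fixed $\eps$ and $S\to\infty$ the capacity grows as $\frac12\log S$ \cite{TDYT,YK}. In the intermediate power region $1\ll S\ll\eps^{-2}$, Terekhov, Reznichenko, Kharkov and Turitsyn \cite{TRKT} found the leading term $C_0$, which grows as $\log\log P$. Panarin, Reznichenko and Terekhov \cite{PRT} calculated the next-to-leading correction $\Delta C$, and expected the next power-dependent correction to be of order $\kappa^2$. Both calculations use a formal expansion of a path integral; see also the review \cite{RT}. Nonasymptotic bounds, evaluated numerically, are given in Ref.~\cite{KDA}. The optimal input under peak and superquadratic cost constraints is described in Ref.~\cite{FTY}.

Our aim is to obtain all orders, with a proved remainder and with no upper restriction on the power. We regard radial functions on the plane as functions of the squared radius $u$. Let $W_t$ be the complex Brownian motion with $\E|W_t|^2=t$, and put
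\[
T_tf(y)=\E f(y+W_t),\qquad T=T_1,\qquad D=\tfrac14\nabla^2 .
\]
The operator $D$ generates $T_t$, and it acts on radial functions as $\partial_uu\partial_u$. Denoting differential entropy by $h$, define
\begin{gather}
g(x)=h(Y|X=x)-\log\pi e,\qquad G_N=\sum_{j=0}^N(1-T)^jg,\label{GN}\\
\cC[G]=\min_{\lambda>0}\Big\{\lambda(S+1)+\log\int_0^\infty e^{-\lambda u-G(u)}du\Big\}-1 .\label{cC}
\end{gather}
The main result, Theorem~\ref{t1}, states that for all $N\ge0$, $\eps>0$ and $S\ge1$
\begin{equation}\label{main}
\big|C-\cC[G_N]\big|\le K_N\frac{\bar\eps^{\,N+1}}{\Lambda},\qquad
\Lambda=1+\log(1+\bar\eps S)+\bar\eps\sqrt S,\qquad \bar\eps=\min(\eps,1),
\end{equation}
where $K_N$ depends only on $N$. Raising $N$ improves the accuracy when $\eps$ is small. In that case we also expand $G_N$. This gives a proof of the result of Ref.~\cite{PRT}, the explicit next correction, the asymptotic range of powers in which $\Delta C$ is the dominant correction, and the correction to the high-power law.

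Several tools are borrowed. The relation $P_{\rm out}=TP_X$ for radial inputs is from Ref.~\cite{TRKT}. The upper bound uses the duality method \cite{LM}, applied to this channel in Ref.~\cite{KDA}. Our expansions of densities and entropies are in the spirit of Refs.~\cite{Watanabe,BCG}; we prove them directly because we need uniformity in the width of the phase noise.

Section II contains the expansion of the conditional probability density function (PDF), and Sec.~III that of the conditional entropy. In Sec.~IV we construct a nearly optimal input. The capacity theorems are proved in Sec.~V and discussed in Sec.~VI. Positive constants $K,c$, and those implied by $O$ and $\asymp$, may depend on the orders of expansions and on fixed exponents. They never depend on $\eps$, $S$ or the point in the plane.

\section{Expansion of the conditional PDF $P[Y|X]$}

\subsection{Representation of the output signal}

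By It\^o's formula and the rotation invariance of the noise, the channel (\ref{model}) has the same law as \cite{Mecozzi,YK}
\begin{equation}\label{rep}
Y=(X+W_1)\exp\Big(i\eps\int_0^1|X+W_t|^2dt\Big).
\end{equation}
Hence $g$ is radial and $\E[f(Y)|X]=Tf(X)$ for radial $f$. A radial input PDF $P_X$ produces the output PDF $TP_X$.

We also need the bound
\begin{equation}\label{nash}
P[Y|X]\le K ,
\end{equation}
which follows from Nash's argument \cite{Nash}. Multiply the drift by a smooth radial cutoff; it remains divergence free. A smooth probability density $f$ evolving by the Fokker--Planck equation then obeys
\[
\partial_t\|f\|_2^2=-\tfrac12\|\nabla f\|_2^2\le-c\|f\|_2^4,
\]
by the inequality $\|f\|_2^2\le K\|f\|_1\|\nabla f\|_2$. Thus the evolution over time $1/2$ maps $L^1$ to $L^2$ with a bound independent of the drift. So does its adjoint, which has the opposite drift. Composing the two estimates and removing the cutoff gives (\ref{nash}).

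\subsection{Inner and outer regions}

Take $X=r\ge0$ and put
\[
u=r^2,\qquad \mu=\eps u,\qquad s=\sqrt\eps\,r,\qquad a=\int_0^1\mathrm{Re}\,W_t\,dt,\qquad b=\int_0^1|W_t|^2dt .
\]
We describe $Y$ by a vector $F\in\mathbb R^2$ in two ways.

In the \emph{inner region}, $s$ lies in a fixed bounded interval. We put $\delta=\sqrt\eps$ and
\[
F=Ye^{-i\mu}-r=(s/\delta+W_1)e^{i\delta(2sa+\delta b)}-s/\delta .
\]

In the \emph{outer region}, $r$ is large and $\eps\ge0$ is arbitrary. We put $\delta=1/r$,
\[
\sigma^2=\frac1{2u}+\frac{\eps^2u}6,\qquad \alpha=\frac1{r\sigma},\qquad\beta=\frac{\eps r}\sigma,\qquad\text{so that}\quad\frac{\alpha^2}2+\frac{\beta^2}6=1,
\]
and
\[
F=(U,V)=\Big(\frac{|1+\delta W_1|-1}\delta,\ \ \alpha\frac{\arg(1+\delta W_1)}\delta+\beta(2a+\delta b)\Big).
\]
Then $|Y|=r+U$ and $\arg Y=\mu+\sigma V$ modulo $2\pi$.

Let $\xi\in\mathbb R^3$ be a standard normal vector, with density $\varphi$, obtained by orthonormalizing $\mathrm{Re}\,W_1$, $\mathrm{Im}\,W_1$ and $a$. At $\delta=0$ we have $F=A\xi$, where $A$ is a $2\times3$ matrix. The first component of $A\xi$ has variance $1/2$. Since $\mathrm{Var}(a|W_1)=1/24$, the second has conditional variance $(1+\mu^2/3)/2$ in the inner region and $1$ in the outer region. So $A$ has rank two on the whole compact parameter set, which is an interval of $s$ or the ellipse of $(\alpha,\beta)$.

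\begin{lemma}\label{l1}
In each region there are polynomials $R_j(\xi)$ of mean zero and parity $(-1)^j$, with coefficients smooth in the parameter, that have the following property. For every $n$ and small $\delta$, the law of $F$ is within $K\delta^n$ in total variation of the image under $A$ of the signed density $\varphi\,(1+\sum_{j=1}^n\delta^jR_j)$.
\end{lemma}

\begin{proof}
Write $W_t=\sum_j\xi_j\phi_j(t)+W_t^\perp$, with $W^\perp$ independent of $\xi$. Then $b$ is a polynomial in $\xi$ and in the vector $\xi'$ formed by $\mathrm{Re}\int\bar\phi_jW^\perp dt$ and $\int|W^\perp|^2dt$. This vector is independent of $\xi$ and has all moments.

Put $\Xi=\xi+A^T(AA^T)^{-1}(F-A\xi)$, so that $F=A\Xi$. Fix a small $\iota>0$ and restrict to $|\xi|,|\xi'|\le\delta^{-\iota}$. The discarded event has probability $O(\delta^m)$ for every $m$. On the retained set, each derivative of $\Xi$ in $(\delta,\xi)$ is bounded by a polynomial in $|\xi|+|\xi'|$. For small $\iota$ the map $\xi\mapsto\Xi$ is therefore within $\delta^{1/2}$ of the identity in $C^1$. It is injective, and its image contains the ball of radius $\delta^{-\iota}/2$.

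At a point $z$ of this ball the transported density equals
\[
\varphi(z)\,\frac{\exp\{(|z|^2-|\xi(z)|^2)/2\}}{\det\partial_\xi\Xi}.
\]
Apply Taylor's formula in $\delta$ to the fraction, at fixed $z,\xi'$. The coefficients are polynomials in $z,\xi'$. If $\iota$ is small enough in terms of $n$, the exponent stays bounded and the derivative of order $n+1$ is $O(\delta^{-1})$. Averaging over $\xi'$ gives the expansion, because the tails of the polynomial terms are also $O(\delta^m)$.

The means of $R_j$ vanish by normalization. The parity follows because the substitution $(\delta,W)\to(-\delta,-W)$ changes $(\xi,F)$ to $(-\xi,-F)$.
\end{proof}

\section{Calculation of the conditional entropy}

\subsection{Entropy of the wrapped phase}

For a centered normal variable $\Theta$ of variance $v$, define
\[
\Omega(v)=h(\Theta)-h(\Theta\bmod2\pi)\ge0 .
\]
This is the conditional entropy of the number of full turns, and $\Omega(0+)=0$. We have
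\begin{equation}\label{Om}
\log\Omega(v)\sim-\frac{\pi^2}{2v}\quad(v\to0),\qquad
e^{\Omega(v)}=\sqrt{\frac{ev}{2\pi}}\,\big(1+O(e^{-v})\big)\quad(v\to\infty).
\end{equation}
The second relation follows from the Fourier series of the wrapped density. For the first, de Bruijn's identity gives
\[
2v^2\Omega'(v)=\E\,\mathrm{Var}(\Theta\,|\,\Theta\bmod2\pi).
\]
The right side is at most $4\E[\Theta^2;|\Theta|>\pi]$. For small $v$ it is at least $c\Pr(\pi-v<\Theta<\pi)$, because on this event the two nearest preimages have comparable weights. Integration in $v$ gives the claim.

\subsection{Expansion to all orders}

Let $\Pi$ be the identity in the inner region, and let $\Pi(U,V)=(U,\sigma V\bmod2\pi)$ in the outer region. Denote the density of $\Pi A\xi$ by $f_0$. By parameter derivatives we mean derivatives in $s$ in the inner region, and derivatives along the ellipse and in $\log\sigma$ in the outer region.

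\begin{lemma}\label{l2}
In each region, for every $N$ and small $\delta$,
\[
h(\Pi F)=h(f_0)+\sum_{j=1}^Nc_j\delta^{2j}+O(\delta^{2N+2}).
\]
The coefficients $c_j$ are bounded. So are all parameter derivatives of $c_j$ and $h(f_0)$, uniformly in $\sigma\in(0,\infty)$. In the outer region $c_j=c_j^0+O(\sigma^m)$ for every $m$, where $c_j^0$ is given by the same formula with $\Pi$ omitted.
\end{lemma}

\begin{proof}
For a polynomial $R$ write $[R]=\E[R(\xi)\,|\,\Pi A\xi]$. By Jensen's inequality, all moments of $[R]$ are bounded. Put $q=\sum_{j\le n}\delta^j[R_j]$ and $f_1=f_0(1+q)$, and let $f$ be the density of $\Pi F$.

Lemma~\ref{l1} gives $\|f-f_1\|_1\le K\delta^n$. Both $f$ and $|f_1|$ have bounded second moments, and $\|f\|_2^2+\|f_1\|_2^2\le K/\delta$ by (\ref{nash}). In the outer region we use here $f\le K|Y|$, $f_0\le K/\min(\sigma,1)$ and $\sigma\ge\delta/\sqrt2$.

The function $\chi(t)=-t\log|t|$ satisfies
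\[
|\chi(t)-\chi(t')|\le K|t-t'|^{3/4}+K|t-t'|^{1/2}(|t|+|t'|).
\]
By the H\"older and Cauchy--Schwarz inequalities,
\[
\int|f-f_1|^{3/4}\le K\Big(\int(1+|z|)|f-f_1|\,dz\Big)^{3/4}\le K\|f-f_1\|_1^{3/8}.
\]
Consequently $|h(f)-\int\chi(f_1)|\le K\delta^{3(n-1)/8}$, which is negligible for large $n$.

Next, $\chi(f_1)=-f_0(1+q)\log f_0+f_0\chi(1+q)$. For all real $q$, the function $\chi(1+q)$ differs from its Taylor polynomial of degree $2N+1$ by at most $K|q|^{2N+2}$. We obtain an expansion in $\delta$ whose coefficients are finite linear combinations of
\begin{equation}\label{coef}
\int f_0[R_{j_1}]\cdots[R_{j_k}],\qquad \int f_0[R_j]\log f_0 .
\end{equation}
Odd orders vanish by parity.

Since $R_j$ has mean zero, in the outer region we may replace $\log f_0$ by $\log(\min(\sigma,1)f_0)$. This variable has bounded moments. Indeed, it is bounded above. For $\sigma\le1$ it is at least the logarithm of the unwrapped density at $A\xi$, and for $\sigma\ge1$ it is at least $-U^2-K$. Thus the integrals (\ref{coef}) are bounded.

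The function $f_0[R]$ is a Gaussian density times a polynomial, rescaled and periodized in the outer region. So a parameter derivative $\partial$ acts by $\partial(f_0[R])=f_0[R']$, where $R'$ is another polynomial with smooth coefficients independent of $\sigma$. In particular,
\[
\partial\log f_0=[1'],\qquad \partial[R]=[R']-[R][1'].
\]
If $R$ has constant mean, then $R'$ has mean zero. Therefore the derivatives of (\ref{coef}) and of $h(f_0)$ are again combinations of integrals of these two types, and they are bounded.

Finally let $\sigma\to0$. The point $A\xi$ is recovered from $\Pi A\xi$ outside an event of probability $O(\sigma^m)$ for every $m$. Hence $[R]-\E[R|A\xi]=O(\sigma^m)$ in $L^2$. The difference between $\log(\sigma f_0)$ and the logarithm of the unwrapped density is nonnegative, with mean $\Omega(\sigma^2)$ and bounded moments. It is thus also $O(\sigma^m)$ in $L^2$. Substitution in (\ref{coef}) completes the proof.
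\end{proof}

In the outer region $h(f_0)=\frac12\log(2\pi^2e^2\sigma^2)-\Omega(\sigma^2)$. So the derivatives of $\Omega$ in $\log v$ are bounded, and interpolation with (\ref{Om}) gives
\begin{equation}\label{Omd}
|(v\partial_v)^k\Omega|\le K\min(1,v^m),\qquad k,m\ge1 .
\end{equation}
Also $h(Y|X=r)=h(\Pi F)+\E\log|Y|$, and $\E\log|Y|=\E\log\max(r,|W_1|)=\log r+O(e^{-u})$. Writing
\[
g_0=\tfrac12\log(1+\mu^2/3),
\]
we obtain, uniformly in $\eps$,
\begin{equation}\label{outer}
g=g_0-\Omega(\sigma^2)+\sum_{j=1}^Nc_j(\alpha,\beta,\sigma)u^{-j}+O(u^{-N-1}).
\end{equation}
In the inner region Lemma~\ref{l2} reads
\begin{equation}\label{inner}
g=g_0+\sum_{j=1}^Ng_j+O(\eps^{N+1}),\qquad g_j=\eps^jc_j(s).
\end{equation}
The inner $F$ is unchanged under $(\delta,s)\to(-\delta,-s)$. Hence $c_j(s)$ is even, and $g_j$ is smooth on the plane. Comparing (\ref{outer}) and (\ref{inner}) at fixed $s>0$ as $\eps\to0$, we get $g_j=c_j^0u^{-j}$.

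To join the two regions, introduce for $\eps\le1$
\[
v=\frac{\eps^2u}6,\qquad \nu=\frac\eps{1+\eps u},\qquad w=\frac1{1+\eps u}+\frac1{\sqrt{1+u}},\qquad \cE_m=\nu\min\{1,(\eps+6v)^m\},
\]
and set
\begin{equation}\label{Bj}
B_j=\sum_{k=0}^j\frac{(-D)^k}{k!}\,g_{j-k}.
\end{equation}
From now on $\Omega$ stands for $\Omega(v)$.

Each of the weights $M=\nu^j$, $w\nu^j$, $\cE_m$ satisfies $M(y+z)\le K(1+|z|)^KM(y)$. Therefore $T_tM\asymp M$ for bounded $t$. Since $1-T_t=-\int_0^tT_{t'}D\,dt'$, we have
\begin{equation}\label{heat}
|D^jf|\le M\quad\Longrightarrow\quad|(1-T_t)^jf|\le KM\qquad(t\le4)
\end{equation}
for smooth $f$ whose derivatives grow at most polynomially.

\begin{lemma}\label{l3}
Fix $N\ge0$ and $m\ge1$, and let $\eps$ be small. There is a smooth radial $\tilde g$ with $|g-\tilde g|\le K\nu^{N+1}$ and $|\nabla^k\tilde g|\le K_k\nu^{k/2}$ for $k\ge1$. Moreover $e^{-G_N}\asymp w$, and
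\begin{gather}
TG_N=g+O(\nu^{N+1}),\label{TG}\\
G_N=B_0+\dots+B_N-\Omega+O(\nu^{N+1}+\cE_m).\label{GB}
\end{gather}
\end{lemma}

\begin{proof}
We have $\nu\asymp\eps$ for $s\le2$, and $\nu\asymp1/u$ for $s\ge1$. The operator $r\partial_r$ acts on the outer parameters as a smooth bounded vector field, because $r\partial_r\log\sigma=\beta^2/6-\alpha^2/2$. By Lemma~\ref{l2}, the finite sums in (\ref{inner}) and (\ref{outer}) satisfy the required derivative bounds for $s\le2$ and $s\ge1$ respectively. Both are bounded on $1\le s\le2$. Joining them by a smooth partition of unity in $s$ gives $\tilde g$. In the same way $|\nabla^kg_j|\le K\nu^{j+k/2}$ for $j+k\ge1$.

Now (\ref{heat}) gives $(1-T)^jg=O(\nu^j)$ for $1\le j\le N+1$. Equation (\ref{TG}) follows from the identity $TG_N=g-(1-T)^{N+1}g$.

For $s\ge1$ we have $\sigma^2=v+1/(2u)\le4v$. So Lemma~\ref{l2} and Eqs.~(\ref{Omd})--(\ref{inner}) give, on the whole plane,
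\[
g=g_0+\dots+g_N-\Omega+O(\nu^{N+1}+\cE_m).
\]
Apply $\sum_{j\le N}(1-T)^j$ to this relation. By Taylor's formula for $T_t$, on the functions $g_j$ this operator acts as the series of $e^{-D}$, up to $O(\nu^{N+1})$. It changes $\Omega$ by $O(\cE_m)$, because $D\Omega=u^{-1}(v\partial_v)^2\Omega=O(\cE_m)$. This proves (\ref{GB}). Finally $e^{\Omega-g_0}\asymp(1+\eps\sqrt u)/(1+\eps u)\asymp w$.
\end{proof}

\subsection{The first two corrections}

We calculate $c_1^0$ and $c_2^0$ at fixed $\mu>0$, using the notation
\[
p=\frac{\mu^2}{3+\mu^2},\qquad \vartheta=u\partial_u,\qquad\text{so that}\quad \vartheta g_0=p,\quad\vartheta p=2p(1-p).
\]
By construction, $c_j^0$ are the coefficients of the entropy of the formal series for the density of $(U,V)$. This series is a Gaussian times polynomials. It is determined by its moments, which by Lemma~\ref{l1} are the expansions of the true moments. We may therefore apply the chain rule $h(U)+h(V|U)$ to the series, and take its conditional cumulants from the true conditional law. The term $h(U)$ does not involve $\eps$, and $g=0$ at $\eps=0$. So it suffices to find the conditional entropy of the unwrapped phase $\Theta=\mu+\sigma V$ and subtract its value at $\eps=0$.

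Let $\rho=r+U$ and $x=r\rho$. The harmonic oscillator kernel \cite{FH}, applied to (\ref{rep}), gives for small $\tau$
\[
\E[e^{\tau\Theta}|U]\propto\frac\omega{\sin\omega}\,e^{-(2x+U^2)\omega\cot\omega}\int_{-\pi}^\pi e^{\tau\phi+z\cos\phi}d\phi,\qquad \omega^2=\eps\tau,\quad z=\frac{2x\omega}{\sin\omega}.
\]
By Laplace's method, the logarithm of the integral is
\[
z-\frac12\log\frac z{2\pi}+(4\tau^2+1)\Big(\frac1{8z}+\frac1{16z^2}+\frac{4\tau^2+25}{384z^3}\Big)+O(z^{-4}).
\]
The conditional cumulants satisfy $k_j=O(x^{1-j})$. Up to $O(x^{-4})$,
\begin{align*}
k_2&=\frac1{2x}+\frac1{8x^2}+\frac{13}{192x^3}+\eps^2\Big(\frac x6+\frac{1+8U^2}{180}+\frac1{960x}\Big),\\
k_3&=-\frac\eps{4x}-\frac\eps{8x^2}+\eps^3\Big(\frac x{20}+\frac{1+12U^2}{945}\Big),\\
k_4&=\frac1{8x^3}+\frac{\eps^2}{20x}+\frac{17\eps^4x}{840}.
\end{align*}
Put $\bar k_j=k_j/k_2^{j/2}$. Through order $x^{-2}$, the entropy of an Edgeworth series with $\bar k_j=O(x^{1-j/2})$ equals \cite{Comon}
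\begin{equation}\label{edge}
\frac12\log(2\pi ek_2)-\frac{\bar k_3^2}{12}-\frac{\bar k_4^2}{48}+\frac{\bar k_3^2\bar k_4}8-\frac{7\bar k_3^4}{48}.
\end{equation}
With $p$ evaluated at $u=x$, we have to the required order
\begin{gather*}
2x(1-p)k_2=1+\frac{a_1}x+\frac1{x^2}\Big(\frac{13}{96}-\frac{31p}{240}\Big),\qquad a_1=\frac14+\frac{16U^2-13}{60}\,p,\\
x\bar k_3^2=\frac{3p(8p-5)^2}{50}\Big(1-\frac{3a_1}x\Big)+\frac{36p(8p-5)}{5x}\Big(\frac{(1+12U^2)p}{945}-\frac{1-p}{24}\Big),\\
x\bar k_4=\frac12-\frac{2p}5+\frac{22p^2}{35}.
\end{gather*}
In the term of order $x^{-2}$ we may replace $U^2$ and $U^4$ by their limiting means $1/2$ and $3/4$. Then (\ref{edge}), minus its value at $\eps=0$, becomes
\[
g_0(x)+\frac1x\Big[e_1+\frac2{15}\Big(U^2-\frac12\Big)p\Big]+\frac{e_2}{x^2},
\]
where
\begin{align*}
e_1&=-\frac p6+\frac{2p^2}5-\frac{8p^3}{25},\\
e_2&=\frac p{60}-\frac{8999p^2}{12600}+\frac{5063p^3}{1800}-\frac{418757p^4}{73500}+\frac{4968p^5}{875}-\frac{1344p^6}{625}.
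\end{align*}

It remains to average over $U$. The series of $e^Du^{t/2}$ gives
\[
\E(\rho/r)^t=1+\frac{t^2}{4u}+\frac{t^2(t-2)^2}{32u^2}+\dots
\]
Since $x=u\rho/r$ and $U^2=u(\rho/r-1)^2$, the averaging rules are
\[
\E f(x)=\Big(1+\frac{\vartheta^2}{4u}+\frac{\vartheta^2(\vartheta-2)^2}{32u^2}+\dots\Big)f(u),\qquad
\E\Big(U^2-\frac12\Big)f(x)=\frac{(4\vartheta^2-1)f(u)}{16u}+\dots,
\]
where $\vartheta$ acts only on $f$. Hence
\begin{align}
ug_1&=\tfrac14\vartheta^2g_0+e_1=\frac p3-\frac{p^2}{10}-\frac{8p^3}{25},\label{g1}\\
u^2g_2&=\tfrac1{32}\vartheta^2(\vartheta-2)^2g_0+\tfrac14(\vartheta-1)^2e_1+\tfrac1{120}\big[4(\vartheta-1)^2-1\big]p+e_2\nonumber\\
&=-\frac{3119p^2}{12600}-\frac{817p^3}{1800}+\frac{70753p^4}{73500}+\frac{1608p^5}{875}-\frac{1344p^6}{625}.\label{g2}
\end{align}
Equation (\ref{g1}) agrees with the correction to $H[Y|X]$ found in Ref.~\cite{PRT}. In (\ref{g2}) the terms linear in $p$ cancel, $-\frac1{24}+\frac1{40}+\frac1{60}=0$, as the exact identity $g(0)=0$ requires.

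Finally, (\ref{Bj}) with $D=u^{-1}\vartheta^2$ yields
\begin{align}
B_0&=\frac12\log\Big(1+\frac{\mu^2}3\Big),\qquad
B_1=-\frac1u\Big(\frac{5p}3-\frac{19p^2}{10}+\frac{8p^3}{25}\Big),\label{B1}\\
B_2&=\frac1{u^2}\Big(\frac{2p}3-\frac{172379p^2}{12600}+\frac{75023p^3}{1800}-\frac{3210287p^4}{73500}+\frac{15048p^5}{875}-\frac{1344p^6}{625}\Big).\label{B2}
\end{align}

\section{Nearly optimal input signal distribution}

Let $\lambda$ be the minimizer in (\ref{cC}) and $Z$ the corresponding integral. Denote by $\langle\cdot\rangle_G$ the average with density $e^{-\lambda u-G}/Z$. This density has mean $S+1$. By Gibbs' inequality it maximizes $h(f)-\int fG-1$ among densities $f$ on $(0,\infty)$ with that mean, and the maximum is $\cC[G]$. Using this density, or this $\lambda$, as a trial choice for another function $G'$, we obtain
\begin{equation}\label{comp}
\langle G-G'\rangle_G\le\cC[G']-\cC[G]\le\log\langle e^{G-G'}\rangle_G .
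\end{equation}

\begin{lemma}\label{l4}
Let $\eps\le1$ and $S\ge1$. Suppose that $e^{-G}\asymp w$, or that $e^{-G}\asymp(1+\eps u)^{-1}$ and $\kappa\le1$. Then, for any function $M\ge0$,
\[
cS\le\frac1\lambda\le K\Big(\frac1\eps+S\Lambda\Big),\qquad
\langle u^k\rangle_G\le\frac K{\lambda^k},\qquad
\langle M\rangle_G\le\frac K\Lambda\Big(\sup M+\eps\int_0^\infty wM\,du\Big).
\]
\end{lemma}

\begin{proof}
The weight $e^{-G}$ is comparable to a decreasing function. So the moments are at most a constant times those of the exponential law. The case $k=1$ gives $\lambda\le K/S$.

This bound and Markov's inequality show that $Z\asymp\int_0^{2S+2}e^{-G}du$. Hence $1+\eps Z\asymp\Lambda$, which gives the estimate of $\langle M\rangle_G$. If $\lambda\le\eps$, then $(S+1)Z=\int ue^{-\lambda u-G}du\ge c/(\eps\lambda)$. This gives the upper bound on $1/\lambda$.
\end{proof}

Direct integration gives $\int w\nu^jdu\le K\eps^{j-1}$ for $j\ge1$, and $\int w\cE_2du\le K\eps$. Also $\nu\le\eps$ and $\cE_2\le\eps^2$. Thus, under the hypotheses of Lemma~\ref{l4},
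\begin{equation}\label{avg}
\langle\nu^j\rangle_G\le K\eps^j/\Lambda,\qquad\langle\cE_2\rangle_G\le K\eps^2/\Lambda .
\end{equation}
Apply the first inequality in (\ref{comp}) in both directions. It shows that changing $G$ by $O(\nu^{N+1})$ changes $\cC[G]$ by $O(\eps^{N+1}/\Lambda)$.

\begin{lemma}\label{l5}
For every $N$, sufficiently small $\eps$ and all $S\ge1$, there is an input of power $S$ whose mutual information is $\cC[G_N]+O(\eps^{N+1}/\Lambda)$.
\end{lemma}

\begin{proof}
Put $f=\exp\{-\sum_{j\le N}(1-T)^j\tilde g\}$. By Lemma~\ref{l3},
\[
-\log f=G_N+O(\nu^{N+1}),\qquad f\asymp w,\qquad|\nabla^kf|\le Kw\nu^{k/2}.
\]
For $0<\lambda\le3/4$ set $t=1/(1-\lambda)$ and $f_t=\sum_{j\le N}(1-T_t)^jf$. By (\ref{heat}),
\[
f_t=f\,(1+O(\nu)),\qquad T_tf_t=f-(1-T_t)^{N+1}f=f\,(1+O(\nu^{N+1})).
\]
In particular $f_t>0$ for small $\eps$. We take the input PDF
\begin{equation}\label{input}
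P_X[X]\propto e^{-\lambda t|X|^2}f_t(tX).
\end{equation}
The identity $\lambda t|X|^2+|Y-X|^2=\lambda|Y|^2+|tX-Y|^2/t$ shows that the output PDF is exactly
\[
TP_X\propto e^{-\lambda u-G'},\qquad G'=-\log T_tf_t=G_N+O(\nu^{N+1}).
\]

The output power is continuous in $\lambda$ and tends to infinity as $\lambda\to0$. At $\lambda=3/4$ it tends to $4/3$ as $\eps\to0$, by dominated convergence. So we can choose $\lambda$ to make it equal to $S+1$. The input power is then $S$, and $\lambda$ is the minimizer in $\cC[G']$. Therefore
\[
H[Y]-H[Y|X]=\cC[G']+\E\,(TG'-g)(X).
\]
By (\ref{TG}), $|TG'-g|\le K\nu^{N+1}\le KT\nu^{N+1}$. The last expectation is thus at most $K\langle\nu^{N+1}\rangle_{G'}$ in absolute value. Equations (\ref{comp}) and (\ref{avg}) complete the proof.
\end{proof}

\section{Capacity beyond the next-to-leading order}

\subsection{All orders and all powers}

\begin{theorem}\label{t1}
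For every $N\ge0$ there is a constant $K_N$ such that (\ref{main}) holds for all $\eps>0$ and all $S\ge1$.
\end{theorem}

\begin{proof}
First let $\eps\le\eps_N$, where $\eps_N$ is small. Lemma~\ref{l5} gives the lower bound. For the upper bound put $G=G_N-K\nu^{N+1}$. By (\ref{TG}) we can choose $K$ so that $TG\le g$ everywhere. For any admissible input, Gibbs' inequality with the reference density $e^{-\lambda u-G}/(\pi Z)$ gives
\[
H[Y]\le\lambda(S+1)+\log\pi Z+\E\,TG(X).
\]
On the other hand $H[Y|X]=\log\pi e+\E g(X)$. Hence
\[
C\le\cC[G]\le\cC[G_N]+K\eps^{N+1}/\Lambda .
\]

Now let $\eps>\eps_N$. We must prove an error bound $O(S^{-1/2})$. Put $\tilde g=\frac12\log(4\pi(1+u)/e)$. Then $g-\tilde g=O(1/(1+u))$, uniformly in $\eps$. For large $u$ this follows from (\ref{outer}) and (\ref{Om}). For bounded $u$ it follows from (\ref{nash}) and $\E|Y|^2=u+1$.

Consequently $G_N=g+O(1/(1+u))$, and we can repeat the argument for $N=0$ with $\nu,w,\Lambda$ taken at $\eps=1$. Positivity of the input is automatic, since $f_t=f$. The inputs (\ref{input}) now cover all $S\ge K$. For $1\le S\le K$ both $C$ and $\cC[G_N]$ are bounded, which suffices.
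\end{proof}

\subsection{Explicit corrections}

\begin{theorem}\label{t2}
Fix $N\ge0$ and $0<\theta<2$, and let $\eps$ be sufficiently small. Then
\begin{align}
C&=\cC[B_0+\dots+B_N]+O(\eps^{N+1}/\Lambda)&&\text{for }1\le S\le\eps^{-\theta},\label{int}\\
C&=\cC[B_0+B_1-\Omega]+O(\eps^2/\Lambda)&&\text{for all }S\ge1.\label{unif}
\end{align}
\end{theorem}

\begin{proof}
Combine Theorem~\ref{t1} with (\ref{GB}), (\ref{comp}) and (\ref{avg}). Taking $N=1$ and $m=2$ gives (\ref{unif}).

For (\ref{int}), note that $\Omega+\cE_m\le K(\eps+v)^m$. By Lemma~\ref{l4}, its average is at most $K(\eps+\kappa\Lambda)^m$, both for $G_N$ and for $B_0+\dots+B_N$. Here $\kappa\le\eps^{2-\theta}$ and $\Lambda\le K\ell$, so it is enough to take $m$ large.
\end{proof}

Fix $\tilde\gamma=\gamma LP/\sqrt3=\eps S/\sqrt3$ and rescale $u$ by $S$. Then $B_j$ for $j\ge1$ becomes $S^{-j}$ times a fixed bounded function. By the implicit function theorem, $\cC[B_0+\dots+B_N]-\log S$ is analytic in $1/S$ near zero. Thus \emph{at fixed $\tilde\gamma$ the quantity $C-\log S$ has a complete asymptotic series in $1/S$}.

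To write its first terms, let $\langle\cdot\rangle_0$ be the average with density $e^{-\lambda_0u-B_0}/Z_0$, where $\lambda_0$ is fixed by $\langle u\rangle_0=S$. Expanding the minimum (\ref{cC}) to second order gives
\begin{gather}
C=C_0+\Delta C+\Delta_2C+O_{\tilde\gamma}(S^{-3}),\nonumber\\
C_0=\lambda_0S+\log Z_0-1,\qquad\Delta C=\lambda_0-\langle B_1\rangle_0,\label{nlo}\\
\Delta_2C=-\langle B_2\rangle_0+\frac12\mathrm{Var}_0B_1-\frac{\big(1+\mathrm{Cov}_0(u,B_1)\big)^2}{2\,\mathrm{Var}_0u}.\label{nnlo}
\end{gather}
Here $C_0$ is the result of Ref.~\cite{TRKT}. Integration by parts transforms $\Delta C$ to
\[
\Delta C=\frac1{Z_0}\Big(\frac{214}{375}-\frac{8\lambda_0^2}{125\eps^2}\Big)+\lambda_0\Big(\frac{137}{150}+\frac{8\lambda_0^2}{125\eps^2}\Big)-\frac{347}{750}\lambda_0^2S,
\]
which is the main formula of Ref.~\cite{PRT} in our units. Equation (\ref{nnlo}), with (\ref{B1}) and (\ref{B2}), is the next-to-next-to-leading correction. For the linear channel it gives $-1/(2S^2)$, in agreement with the expansion of $\log(1+S)$.

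\subsection{Range of the next-to-leading correction}

We now use (\ref{nlo}) as the definition of $C_0$ and $\Delta C$ for all $S$ and $\eps$.

\begin{theorem}\label{t3}
Let $\eps\to0$ and $S\to\infty$ with $\kappa\le1$. Then
\[
\frac{C-C_0}{\Delta C}\to
\begin{cases}1&\text{if }\ \limsup\kappa\ell^3<12\pi^2,\\
+\infty&\text{if }\ \liminf\kappa\ell^3>12\pi^2.\end{cases}
\]
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{lin}
\cC[B_0+B_1]=C_0+\Delta C\,\big(1+O(\eps+1/S)\big).
\end{equation}
Consider (\ref{cC}) with $G=B_0+\tau B_1$ and with $S+\tau$ in place of $S+1$, for $0\le\tau\le1$. Its derivative in $\tau$ is $\lambda_\tau-\langle B_1\rangle_\tau$.

For any density proportional to $e^{-\lambda u-B_0}$ we have $\langle u^2\rangle\ge\frac43\langle u\rangle^2$, because the density decreases. We also have $\langle u^2\rangle\ge\langle u\rangle/\lambda$, because $ue^{-B_0}$ increases. Hence
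\[
-\frac{d\log\langle u\rangle}{d\log\lambda}=\frac{\lambda\,\mathrm{Var}\,u}{\langle u\rangle}\ge\frac14 .
\]
Since $B_1=O(\eps)$, it follows that $\lambda_\tau/\lambda_0=1+O(\eps+1/S)$. The positive functions $e^{-B_0}$ and $-B_1$ have bounded logarithmic derivatives in $\log u$. Rescaling $u$ therefore gives the same estimate for $\langle B_1\rangle_\tau/\langle B_1\rangle_0$. This proves (\ref{lin}).

Next,
\begin{equation}\label{size}
c\eps/\Lambda\le\Delta C\le K(1/S+\eps/\Lambda).
\end{equation}
The upper bound follows from Lemma~\ref{l4}. The lower bound is clear if $\lambda_0\ge\eps$. Otherwise $-\langle B_1\rangle_0\ge c/Z_0\ge c\eps/\Lambda$.

For $S\le\eps^{-3/2}$ the theorem now follows from (\ref{int}). For $S\ge\eps^{-3/2}$, by (\ref{unif}) it remains to compare $\Delta C$ with
\[
\Delta_w=\cC[B_0+B_1-\Omega]-\cC[B_0+B_1].
\]
By (\ref{comp}), $\langle\Omega\rangle\le\Delta_w\le\langle e^\Omega-1\rangle$, with averages taken for $G=B_0+B_1$. Here $\lambda/\eps\to0$, so
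\[
Z\sim\frac{\sqrt3}\eps\log\frac\eps\lambda,\qquad SZ\sim\frac{\sqrt3}{\eps\lambda},\qquad
\lambda':=\frac{6\lambda}{\eps^2}\sim\frac6{\kappa\log(\eps S)} .
\]
The density of $v$ is comparable to $\ell^{-1}e^{-\lambda'v}/(v+\eps)$. The integrals of $\Omega$ and $e^\Omega-1$ against this function decrease with $\lambda'$. By (\ref{Om}) and Laplace's method, as $\lambda'\to\infty$ both equal
\[
\ell^{-1}\exp\big\{-(1+o(1))\pi\sqrt{2\lambda'}\big\}.
\]

Fix $d>0$. We conclude that $\Delta_w\le\eps^{\pi\sqrt{12/d}+o(1)}$ if $\kappa\ell^3\le d$, and that the reverse inequality holds if $\kappa\ell^3\ge d$. By (\ref{size}), $\Delta C\ge\eps^{1+o(1)}$, with equality in the second case. The two exponents coincide at $d=12\pi^2$.
\end{proof}

For $S=\eps^{-\theta}$ with $1<\theta<2$, Eqs.~(\ref{int}), (\ref{lin}) and (\ref{size}) give $C-C_0-\Delta C=O(\eps^2)$, whereas $\kappa^2\gg\eps^2$. So the correction of order $\kappa^2$ anticipated in Ref.~\cite{PRT} is absent.

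\subsection{Large signal power}

Define
\begin{gather*}
c_*=\int_0^\infty\Big(e^{\Omega(v)}-\mathbf 1_{v<1}-\sqrt{\frac{ev}{2\pi}}\Big)\frac{dv}v,\qquad
\mathcal A=\frac{\sqrt3}\eps\Big(\log\frac{4\sqrt3}\eps+c_*\Big)+\frac{214}{375},\\
\Phi(\zeta)=\min_{t>0}\Big\{\frac{t^2-1}2+\log\Big(\frac1t+\zeta\Big)\Big\}.
\end{gather*}
The integral converges by (\ref{Om}). The minimum is attained at the positive root of $t^2+\zeta t^3=1$.

\begin{theorem}\label{t4}
For sufficiently small $\eps$ and all $\kappa\ge1$,
\[
C=\frac12\log\frac S2+\Phi\Big(\mathcal A\sqrt{\frac2{eS}}\Big)+O\Big(\frac{\eps^2+1/\kappa}{\ell+\sqrt\kappa}\Big).
\]
\end{theorem}

\begin{proof}
We evaluate the integral $Z(\lambda)$ in (\ref{unif}) for $\lambda\le K/S$. By Lemma~\ref{l4} this range contains the minimizer. Write
\[
e^{\Omega-B_0-B_1}=e^{\Omega-B_0}-B_1e^{-B_0}+O\big(w(\nu^2+\cE_2)\big).
\]
The last term contributes $O(\eps)$. For the second term,
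\[
-\int_0^\infty B_1e^{-B_0}du=\frac12\int_0^1\Big(\frac53-\frac{19p}{10}+\frac{8p^2}{25}\Big)\frac{dp}{\sqrt{1-p}}=\frac{214}{375}.
\]
Since $1-e^{-\lambda u}\le\sqrt{\lambda u}$, the factor $e^{-\lambda u}$ changes this by $O(\sqrt{\lambda/\eps})=O(\eps+\lambda/\eps^2)$.

With $\lambda'=6\lambda/\eps^2$, the first term contributes
\[
\frac{\sqrt3}\eps\int_0^\infty\frac{e^{-\lambda'v+\Omega(v)}\,dv}{\sqrt{v^2+\eps^2/12}}
=\frac{\sqrt3}\eps\Big(\log\frac{4\sqrt3}\eps+\sqrt{\frac e{2\lambda'}}+c_*+O(\eps^2+\lambda')\Big).
\]
To see this, separate $\mathbf 1_{v<1}$ from $e^\Omega$; this part gives the logarithm. In the rest, replace the denominator by $v$, at a cost $O(\eps^2)$. Then subtract and add $\sqrt{ev/2\pi}$. Altogether,
\[
Z(\lambda)=\tfrac12\sqrt{e/\lambda}+\mathcal A+O(\eps+\lambda/\eps^3).
\]

The main term is at least $c(\ell+\sqrt\kappa)/\eps$, so the relative error is of the order stated in the theorem. The error in (\ref{unif}) is within the same bound, since $\Lambda\asymp\ell+\sqrt\kappa$. So is the cost of replacing $\lambda(S+1)$ by $\lambda S$. The substitution $\lambda=t^2/(2S)$ now gives the formula. Its minimizer has $t\le1$ and hence lies in the range considered.
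\end{proof}

Since $\Phi(\zeta)=\zeta+O(\zeta^2)$, at fixed small $\eps$ and $S\to\infty$ we have
\[
C=\frac12\log\frac S2+\frac{\sqrt{2/e}\,\mathcal A+O(\eps)}{\sqrt S}.
\]
For large $\zeta$, on the other hand, $\Phi(\zeta)=\log\zeta-\frac12+o(1)$. This gives $C=\log(\mathcal A/e)+o(1)$ for $\eps\to0$ and $1\le\kappa\ll\ell^2$, which continues the $\log\log$ law of Ref.~\cite{TRKT}. The two laws meet at $\kappa\asymp\ell^2$.

\section{Conclusion}

We have determined the per-sample capacity of the nondispersive channel to every order in $\eps=\gamma QL^2$, with a remainder that is uniform over $\mathrm{SNR}\ge1$. The input (\ref{input}) attains the capacity to the same accuracy. In the intermediate power region the first correction is the one found in Ref.~\cite{PRT}, and the second is given by Eq.~(\ref{nnlo}).

As $\eps\to0$, the range of the first correction is limited by the wrapping of the phase around the circle. This effect is invisible in the series in $1/\mathrm{SNR}$. It overtakes the first correction at $\gamma^2L^3QP=12\pi^2/\log^3(1/\eps)$, and it changes the leading behavior when $\gamma^2L^3QP$ is of order $\log^2(1/\eps)$.

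The expansions are asymptotic: we do not claim that they converge, and we have not evaluated the constants $K_N$. For $\eps$ of order one or larger, the proved accuracy is $O(\mathrm{SNR}^{-1/2})$.

\end{document}
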